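# Ordinary least squares minimum evolution: local optima of linear radius and wrong trees with positive edge lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum evolution (ME) method of Rzhetsky and Nei fits edge lengths to an unrooted binary tree by ordinary least squares and prefers the tree of least total length. On a tree metric, the true tree is the unique optimum. Moulton, Spillner and Wu proved that, for a rooted version of this score and generic ultrametric input, nearest neighbor interchanges (NNIs) lead to the true tree from every starting tree. We show that the unrooted score behaves very differently. For every large $n$ we construct a generic ultrametric on $n$ taxa and a wrong tree that is shorter than every other binary tree within Robinson–Foulds distance $\Omega(n)$. This radius is best possible up to a constant factor. A second construction gives a generic ultrametric and a wrong tree that is shorter than all its NNI neighbors and whose least squares edge lengths are all positive. Thus, even on exact data, neither local optimality nor the absence of negative edges certifies a tree.

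## 1. Introduction

Minimum evolution is one of the classical principles for building an evolutionary tree from a matrix of distances [5, 7]. In the form given to it by Rzhetsky and Nei, every unrooted binary tree is fitted to the matrix by ordinary least squares (OLS), and its *ME score* is the sum of the fitted edge lengths. They proved that, if the matrix comes from a binary tree with positive edge lengths, then that tree has the smallest score [8].

There are too many trees to score them all, and so the method is used together with two local criteria.

- A tree is compared with its neighbors and replaced if one of them is shorter. The search among close trees in [7] and the FASTNNI algorithm in [3] work in this way.
- The signs of the fitted edge lengths are examined. Negative lengths have long been taken as evidence against a tree [5], and the interior branch test [7, 9] supports a tree if its interior edges are significantly positive.

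Each criterion raises a basic question about exact data. Does every wrong tree have a shorter tree nearby? Does every wrong tree have an interior edge whose fitted length is not positive? For four taxa both answers are yes. We show that in general both are no.

### 1.1. Related work

Our starting point is the work of Moulton, Spillner and Wu [6] on the *normalized equidistant minimum evolution* (NEME) score, the counterpart of the ME score for rooted trees with a molecular clock. They show that, for a generic ultrametric, every wrong rooted binary tree can be improved by one rooted NNI [6, Lemma 3 and Theorem 4].

For unrooted trees, the closest results concern *balanced* minimum evolution, which uses a different fit. Bordewich, Gascuel, Huber and Moulton [1] proved that local search with subtree prune and regraft (SPR) moves is consistent for that score, and Bordewich and Mihaescu [2] obtained further guarantees for noisy input. The OLS score is known to be sensitive to noise [11], and the conventions for dealing with negative edge lengths are compared in [4]. We are not aware of an earlier answer to either of the two questions above for OLS.

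### 1.2. Our results and organization

After fixing notation in Section 2, we collect in Section 3 the formulas that we need. These are known [3, 8, 10], and we include short proofs in our notation.

In Section 4 we construct, for every large $n$, a generic ultrametric on $n$ taxa and a wrong tree that cannot be improved without changing a constant fraction of its splits (Theorem 5). So a local search for the ME score is inconsistent, from a suitable starting tree, if each step changes only $o(n)$ splits. This covers single NNIs, sequences of $o(n)$ NNIs, and SPR moves of radius $o(n)$. On the same input, the rooted search of [6] always succeeds.

In Section 5 we construct, again for every large $n$, a generic ultrametric and a wrong tree whose fitted edge lengths are all positive (Theorem 8). This tree is also a strict local optimum for NNI, under each of the usual conventions for negative lengths.

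Both constructions use true trees with edge lengths of very different magnitudes, and neither decides the consistency of unrestricted SPR search. We return to these points in Section 6.

## 2. Preliminaries

Let $X$ be a set of $n\ge4$ taxa. A *tree* is an unrooted tree with leaf set $X$ whose other vertices have degree 3. A tree *displays* a set $S\subset X$, or the split $S\,|\,X\setminus S$, if deleting some edge separates $S$ from $X\setminus S$.

We write $d(T,T')$ for the number of splits of $T$ that $T'$ does not display. This is half the Robinson–Foulds distance, and it is at most $n-3$. An interior edge determines four leaf sets $A_1,A_2\,|\,A_3,A_4$, two at each end. The two *NNIs* at this edge replace the arrangement by $A_1,A_3\,|\,A_2,A_4$ or by $A_1,A_4\,|\,A_2,A_3$. Each changes exactly one split.

Put $\delta_S(i,j)=1$ if exactly one of $i,j$ lies in $S$, and $\delta_S(i,j)=0$ otherwise. For an edge $e$, write $\delta_e$ for the function belonging to its split. A tree $T^*$ *represents* a dissimilarity $D$ if $D=\sum_{e\in T^*}w_e\delta_e$ with all $w_e>0$. If, in addition, some point inside an edge has the same distance from all leaves, then $D$ is a *generic ultrametric*, as in [6].

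The *fitted lengths* of a tree $T$ are the unique real numbers $\ell_e$ that minimize
$$\sum_{\{i,j\}\subseteq X}\Big(D(i,j)-\sum_{e\in T}\ell_e\delta_e(i,j)\Big)^2,$$
and the *ME score* of $T$ is $\sigma_D(T)=\sum_e\ell_e$. Both are linear in $D$. If $T$ displays $S$, then adding $w\delta_S$ to $D$ adds $w$ to the fitted length of the corresponding edge and leaves the others unchanged.

Our inputs have the form $D=\sum_S w_S\delta_S$ for a weighted family of sets $S$. Define the *overlap* of two taxa by
$$s(i,j)=\sum_{S\ni i,j}w_S .$$
Then $D(i,j)=h(i)+h(j)-2s(i,j)$, where $h(i)=\sum_{S\ni i}w_S$. For disjoint non-empty sets $A$ and $B$, put
$$\Omega(A,B)=\sum_{i\in A,\,j\in B}s(i,j),\qquad s(A,B)=\frac{\Omega(A,B)}{|A||B|}.$$
Similarly, $D(A,B)$ and $h(A)$ denote averages.

## 3. Fitted lengths and nearest neighbor interchanges

Consider an interior edge $A_1,A_2\,|\,A_3,A_4$ of a tree $T$, and let $n_i=|A_i|$. Throughout the paper we use the notation
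$$\begin{aligned}
x&=s(A_1,A_2)+s(A_3,A_4), &\qquad \alpha&=n_1n_2+n_3n_4,\\
y&=s(A_1,A_3)+s(A_2,A_4), & \beta&=n_1n_3+n_2n_4,\\
z&=s(A_1,A_4)+s(A_2,A_3), & \gamma&=n_1n_4+n_2n_3 .
\end{aligned}$$
Note that
$$\alpha+\gamma=(n_1+n_3)(n_2+n_4),\quad \beta+\gamma=(n_1+n_2)(n_3+n_4),\quad \alpha-\beta=(n_3-n_2)(n_4-n_1).$$
We also put
$$\varphi(A,B;C)=s(A,B)-\frac{|B|\,s(A,C)+|A|\,s(B,C)}{|A|+|B|}.$$

The next lemma restates the edge length formula of Vach [10] and Rzhetsky and Nei [8], and the NNI formula of Desper and Gascuel [3].

**Lemma 1.** *The fitted length of the edge is*
$$\ell=\varphi(A_1,A_2;A_3\cup A_4)+\varphi(A_3,A_4;A_1\cup A_2), \tag{1}$$
*or, equivalently,*
$$\ell=x-\frac{\gamma y+\beta z}{\beta+\gamma}. \tag{2}$$
*If $T'$ and $T''$ are the neighbors of $T$ with arrangements $A_1,A_3\,|\,A_2,A_4$ and $A_1,A_4\,|\,A_2,A_3$, then*
$$\sigma_D(T')-\sigma_D(T)=\frac{\alpha}{\alpha+\gamma}(x-z)-\frac{\beta}{\beta+\gamma}(y-z), \tag{3}$$
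$$\sigma_D(T'')-\sigma_D(T)=\frac{\alpha}{\alpha+\beta}(x-y)+\frac{\gamma}{\beta+\gamma}(y-z). \tag{4}$$

*Proof.* The normal equations say that $D$ and its fit have the same sum over the pairs separated by any edge. Let $u$ be an interior vertex with leaf sets $A,B,C$. Adding and subtracting the equations of its three edges shows that $D$ and its fit have the same average between any two of these sets. So the mean fitted distance from $u$ to $A$ is
$$m_u(A)=\tfrac12\big(D(A,B)+D(A,C)-D(B,C)\big).$$

An edge $uv$, with side $P$ at $u$ and side $Q$ at $v$, has fitted length $D(P,Q)-m_u(P)-m_v(Q)$. Here $m_u(P)=0$ if $u$ is a leaf. Otherwise $P=A\cup B$, and $m_u(P)$ is the mean of $m_u(A)$ and $m_u(B)$ weighted by size. In that case
$$\tfrac12D(P,Q)-m_u(P)=\frac{|B|D(A,Q)+|A|D(B,Q)}{2|P|}-\tfrac12D(A,B)=\varphi(A,B;Q)+\tfrac12\big(h(Q)-h(P)\big).$$
Adding the corresponding identity at $v$ gives (1), and expanding the averages gives (2).

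We have also seen that the fitted length of an edge depends only on the partitions of $X$ at its two ends. Hence an NNI changes only the lengths of the central edge and its four adjacent edges. In $T$ these five lengths sum to $\ell+D(A_1,A_2)+D(A_3,A_4)$, minus the mean fitted depths of the four subtrees. These depths are the same in $T$, $T'$ and $T''$. Thus
$$\sigma_D(T)=K+\ell-2x=K-x-\frac{\gamma y+\beta z}{\beta+\gamma},$$
with the same constant $K$ for all three trees. Permuting the sets and subtracting gives (3) and (4). ∎

The following form of the consistency theorem of [8] treats one split at a time.

**Lemma 2.** *Let $\emptyset\ne S\subsetneq X$. Then $\sigma_{\delta_S}(T)=1$ if $T$ displays $S$, and $\sigma_{\delta_S}(T)>1$ otherwise.*

*Proof.* The first statement is clear. For the second, it suffices to show that a tree $T$ not displaying $S$ does not minimize the score.

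Root $T$ at a leaf and take a minimal cluster that meets both $S$ and $X\setminus S$. Its children are sets $A_1\subseteq S$ and $A_2\subseteq X\setminus S$. Since $S$ is not displayed, such a cluster exists and the edge above it is interior. Let $f$ and $g$ be the proportions of $A_3$ and $A_4$ that lie in $S$, named so that $f\ge g$. Then $x=fg$, $y=f$ and $z=g$, so $x\le z\le y$. Equality throughout would force $f=g\in\{0,1\}$, and then $S$ would be displayed. Hence (3) is negative. ∎

The sizes $n_i$ matter in (3), and we shall exploit this by using groups of taxa in place of single leaves. Partition $X$ into *blocks* and fix a rooted binary tree on each block. Let $\mathcal B$ be the set of all clusters of these rooted trees, including the singletons and the blocks themselves.

A *block tree* is a tree that displays every member of $\mathcal B$. Its remaining edges are its *outer edges*. A block tree is specified by a binary tree whose leaves are the blocks, and its outer edges are the interior edges of that tree.

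**Lemma 3.** *Let $T^*$ be a block tree and let $D=\sum w_e\delta_e$, where $e$ runs over the outer edges of $T^*$ and all $w_e>0$. Then $T^*$ represents a generic ultrametric $D'$ with the following properties.*

1. *The difference $\sigma_{D'}-\sigma_D$ is constant on block trees, and outer edges of block trees have the same fitted lengths for $D$ and $D'$.*
2. *All other edges of block trees have positive fitted length for $D'$.*
3. *For $D'$, every block tree has a smaller score than every tree that is not a block tree.*

*Proof.* Add $M\sum_{S\in\mathcal B}\delta_S$ to $D$. Property 1 holds because block trees display all these sets. For large $M$, property 2 holds by linearity and property 3 by Lemma 2.

Now lengthen the pendant edges of $T^*$ until all leaves have the same distance from the midpoint of some interior edge. Every tree displays every singleton, so this preserves all three properties. ∎

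## 4. Searching tree space for an optimal ME tree

Suppose that two small sets $A_2$ and $A_3$ hang from the path between two large sets $A_1$ and $A_4$, and that $z$ is negligible. By (3), exchanging the small sets increases the score roughly when $\alpha x>\beta y$. If $n_2\ll n_3$ and $n_1\ll n_4$, then $\alpha/\beta$ is large. The exchange is then refused even if $y$ is several times larger than $x$. We use this effect to keep related blocks far apart.

Let $\kappa>0$ be a sufficiently small absolute constant, and let $2\le k\le\kappa n$. The constants implied by $O(\cdot)$ in this section are absolute. Note that $1/n=O(\kappa)$. Partition $X$ into the following blocks:

- *middle blocks* $E_c$, $F_c$, $G_c$ of sizes $1$, $10$, $100$, for $1\le c\le k$;
- a block $P$ of size $\lfloor n/11\rfloor$;
- a block $Q$ containing the remaining $(1+O(\kappa))\,10n/11$ taxa.

We call $Z_c=E_c\cup F_c\cup G_c$ the $c$-th *family*. The true tree $T^*$ consists of a path from $P$ to $Q$ from which the rooted triples $((E_c,F_c),G_c)$ hang in the order $c=1,\dots,k$. Put $S_c=P\cup Z_1\cup\dots\cup Z_c$ and
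$$D_0=\sum_{c=1}^k\big(9\,\delta_{E_c\cup F_c}+\delta_{Z_c}\big),\qquad D_1=\sum_{c=1}^{k-1}\delta_{S_c},\qquad D=D_0+\eta D_1,$$
where $\eta>0$ is small. Then $D$ gives positive weight to exactly the outer edges of $T^*$. For $D_0$, the only non-zero overlaps between distinct blocks are
$$s(E_c,F_c)=10,\qquad s(E_c,G_c)=s(F_c,G_c)=1. \tag{5}$$

The wrong tree $T$ is the caterpillar on the blocks in the order
$$P,\ E_1,\dots,E_k,\ F_1,\dots,F_k,\ G_1,\dots,G_k,\ Q .$$
For $0\le t\le3k$, let $H_t$ be the union of $P$ and the first $t$ middle blocks in this order. The outer edges of $T$ display $H_1,\dots,H_{3k-1}$. None of these sets equals an $S_c$ with $c<k$, because such an $S_c$ contains $G_1$ but not $E_k$. The other outer edges of $T^*$ do not separate $P$ from $Q$. Hence $d(T,T^*)=3k-1$.

**Lemma 4.** *For sufficiently small $\eta>0$ the following holds. Let $0=t_0<t_1<\dots<t_m=3k$, with $t_j-t_{j-1}\le k$ for all $j$, and let $\mathcal F$ be the set of block trees that display $H_{t_0},\dots,H_{t_m}$. Then every tree in $\mathcal F\setminus\{T\}$ has an NNI neighbor in $\mathcal F$ with smaller score for $D$.*

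*Proof.* Call the middle blocks in positions $t_{j-1}+1,\dots,t_j$ a *window*. A window consists of at most $k$ consecutive blocks, so it contains at most one block of each family.

Let $U\in\mathcal F\setminus\{T\}$. The edges displaying the sets $H_{t_j}$ lie on the path from $P$ to $Q$ in $U$. Therefore every subtree hanging from this path lies within one window, and the windows occur along the path in their original order. Unless stated otherwise, overlaps are computed for $D_0$.

*Case 1: some hanging subtree contains more than one block.* Consider the edge joining it to the path. Let $A_1,A_2$ be its two child clusters, and let $A_3\supseteq P$ and $A_4\supseteq Q$. An NNI at this edge stays in $\mathcal F$.

We have $s(A_1,A_2)=0$, and each family contributes at most $1200$ to $\Omega(A_3,A_4)$. So $x=O(\kappa/n)$.

The other two blocks in the family of any block of $A_1\cup A_2$ lie in $A_3\cup A_4$. By (5), every taxon of $A_1\cup A_2$ therefore has total overlap at least $11$ with $A_3\cup A_4$. It follows that $y+z\ge22/n$. Name $A_1,A_2$ so that $y\ge z$, and hence $y\ge11/n$.

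For small $\kappa$ we have $n_3,n_4\ge n/12\ge n_1,n_2$. This gives $\alpha/(\alpha+\gamma)\ge1/4$ and $\beta/(\beta+\gamma)\ge1/12$. So (3) is at most
$$x-\frac z4-\frac{y-z}{12}\ \le\ x-\frac y{12}\ <\ 0 .$$

*Case 2: every hanging subtree is a single block.* Since $U\neq T$, two consecutive middle blocks of $U$ occur in the opposite order to that in $T$. They lie in the same window. Let $U_0\in\mathcal F$ be obtained by exchanging them. Write the edge between them in $U_0$ as $A_1,A_2\,|\,A_3,A_4$, where $A_1\supseteq P$, $A_4\supseteq Q$, and the block $A_2$ precedes the block $A_3$ in $T$. Then $\sigma(U)-\sigma(U_0)$ is given by (3), and we must show that it is positive.

For each of the two blocks, the earlier members of its family lie in $A_1$ and the later members lie in $A_4$. Put $\nu=11/n$. Then $z=O(\kappa\nu)$, and (5) gives the following values, up to factors $1+O(\kappa)$.

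| block $B$ | $s(B,A_1)$ | $s(B,A_4)$ |
|---|---|---|
| $E_c$ | $0$ | $20\nu$ |
| $F_c$ | $10\nu$ | $10\nu$ |
| $G_c$ | $11\nu$ | $0$ |

Suppose first that the two blocks have different types. As they share a window, their types are $(E,F)$ or $(F,G)$. Up to factors $1+O(\kappa)$, the pair $(x,y)$ is then $(10\nu,30\nu)$ or $(10\nu,21\nu)$. In both cases $n_3=10n_2$ and $n_4=(10+O(\kappa))n_1$, so
$$\frac\alpha\beta=\frac{101}{20}+O(\kappa),\qquad \frac{\alpha+\gamma}{\beta+\gamma}=1+O(\kappa).$$
Since $10\cdot\frac{101}{20}>30$, expression (3) is positive.

Now suppose that the blocks have the same type, and belong to families $c<c'$. Then $n_2=n_3$, so $\alpha=\beta$ and (3) is a positive multiple of $x-y$. For $D_0$ we have exactly $x=y$. For $\delta_{S_j}$ we have
$$x-y=(f_1-f_4)(f_2-f_3),$$
where $f_i$ is the proportion of $A_i$ that lies in $S_j$. Here $f_1>1/2>f_4$, while $f_2-f_3$ is $1$ for $c\le j<c'$ and $0$ otherwise. Hence (3) is positive for $D$, for every $\eta>0$.

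In all the other cases we found a strict improvement for $D_0$. There are finitely many trees, so these improvements persist for $D$ when $\eta$ is small enough. ∎

We can now prove the main result of this section.

**Theorem 5.** *There is a constant $\kappa>0$ with the following property. For all integers $n$ and $k$ with $2\le k\le\kappa n$, there are a generic ultrametric $D$ on $n$ taxa, represented by a tree $T^*$, and a tree $T$ with $d(T,T^*)=3k-1$, such that*
$$\sigma_D(T)<\sigma_D(T')\qquad\text{for every tree }T'\ne T\text{ with }d(T,T')<k .$$

*Proof.* Apply Lemma 3 to the construction above. If $T'$ is not a block tree, the inequality is property 3 of that lemma.

Otherwise $T'$ displays $H_0$, $H_{3k}$, and all but at most $k-1$ of the other sets $H_t$. The indices of the displayed sets satisfy the hypothesis of Lemma 4, and the resulting set $\mathcal F$ contains both $T$ and $T'$. By that lemma and property 1, no tree other than $T$ can minimize the score on the finite set $\mathcal F$. ∎

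Taking $k=\lfloor\kappa n\rfloor$ gives a local optimum of linear radius. This order is best possible, since $T^*$ is the global optimum and lies within distance $n-3$ of every tree.

For single NNIs, the construction can be checked by hand. Take $k=2$, $|P|=100$ and $|Q|=1000$, so that $n=1322$. For $D_0$, the five outer edges of $T$ have the following data.

| $(n_1,n_2,n_3,n_4)$ | $x$ | $y$ | $z$ |
|---|---|---|---|
| $(100,1,1,1220)$ | $\frac{200}{1220}$ | $\frac{200}{1220}$ | $0$ |
| $(101,1,10,1210)$ | $\frac{100}{1210}$ | $\frac{10}{101}+\frac{200}{1210}$ | $\frac{100}{101\cdot1210}$ |
| $(102,10,10,1200)$ | $\frac{10}{102}+\frac{100}{1200}$ | $\frac{10}{102}+\frac{100}{1200}$ | $\frac{200}{102\cdot1200}$ |
| $(112,10,100,1100)$ | $\frac{10}{112}$ | $\frac{11}{112}+\frac{100}{1100}$ | $\frac{100}{112\cdot1100}$ |
| $(122,100,100,1000)$ | $\frac{11}{122}$ | $\frac{11}{122}$ | $0$ |

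Expression (4) is positive in every row. Expression (3) is positive in the second and fourth rows. It is zero in the other three, where the term $\eta D_1$ makes it positive.

## 5. A wrong tree with positive edge lengths

The tree in Section 4 has negative fitted lengths where the type of block changes, so an inspection of signs would reject it. We now construct a wrong tree that passes both tests.

Call an interior edge *stable* if the expressions (2), (3) and (4) are all positive. It follows directly from these expressions that
$$x>y\ge z\ \text{ and }\ \alpha\ge\beta\quad\Longrightarrow\quad\text{the edge is stable.} \tag{6}$$

For an outer edge of a block tree, (1)–(4) involve only the sizes of the blocks and the overlaps between them. They are continuous in these data and do not change when all sizes are scaled by a common factor. We may therefore give the blocks positive real *masses* in place of sizes, and round at the end.

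Let $k$ be large and put $\varepsilon=k^{-1/2}$. Asymptotic notation in this section refers to $k\to\infty$ and is uniform in all indices. A term $\Theta(\cdot)$ is positive.

**The blocks.** For $1\le c\le k$, take a block $I_c$ of mass $2$ and a block $J_c$ of mass $3$. For $0\le t\le2k+1$, take a set $U_t$ of mass
$$\mu_t=\varepsilon\Big(1+\frac t{10k}\Big).$$
The sets $U_0$ and $U_{2k+1}$ are single blocks. Every other $U_t$ is the union of two blocks $U_t^-$ and $U_t^+$ of equal mass.

**The wrong tree.** Let $T$ be the caterpillar that lists first the blocks $I_c$, then $U_0,U_1,\dots,U_{2k+1}$, and then the blocks $J_c$. For $1\le t\le 2k$, the set $U_t$ hangs from the path as a cherry $(U_t^-,U_t^+)$. The orders of the $I_c$ and of the $J_c$ will be chosen later.

Let $L_t$ and $R_t$ be the unions of the blocks to the left and to the right of $U_t$. Their masses are
$$p_t=(2+o(1))k,\qquad q_t=(3+o(1))k .$$

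**The input.** For each $c$, give weight $100\varepsilon$ to the set
$$I_c\cup U_c\cup U_{k+c}\cup J_c .$$
This contributes $O(\varepsilon)$ to $\Omega$ between any two of its blocks. Inside this set we also give positive weights to the three *pairs*
$$I_c\cup U_c^-,\qquad U_c^+\cup U_{k+c}^-,\qquad U_{k+c}^+\cup J_c .$$
Finally, we give positive weight to the pair $U_0\cup U_{2k+1}$. Any two of these sets are nested or disjoint, so some block tree displays them all.

Define the *strength* of a pair to be its weight times the masses of its two blocks. This is its contribution to $\Omega$ between those blocks. To specify the strengths, put
$$\Lambda_t^-=\Omega(U_t,L_t),\qquad \Lambda_t^+=\Omega(U_t,R_t),\qquad \lambda_t=s(U_t,R_t)-s(U_t,L_t).$$

**Lemma 6.** *For large $k$, positive strengths can be chosen so that the three pairs belonging to each $c$ have strengths $24$, $36+o(1)$ and $54+o(1)$, the pair $U_0\cup U_{2k+1}$ has strength $24\varepsilon$, and*
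$$\lambda_0=\frac{8+o(1)}k,\qquad \lambda_t=\frac{17k-19t}{2k^2}\quad(1\le t\le2k),\qquad \lambda_{2k+1}=-\frac{10+o(1)}k .$$

*Proof.* The strength $24\varepsilon$ gives $\lambda_0=24\varepsilon/(\mu_0q_0)$ and $\lambda_{2k+1}=-24\varepsilon/(\mu_{2k+1}p_{2k+1})$, as required.

For $1\le t\le2k$, the prescribed value of $\lambda_t$ is attained exactly when
$$\Lambda_t^+=\frac{q_t}{p_t}\Lambda_t^-+\mu_tq_t\,\frac{17k-19t}{2k^2}. \tag{7}$$
The last term is $O(\varepsilon)$, and $q_t/p_t=3/2+o(1)$.

Fix $c$ and give its first pair strength $24$. Then $\Lambda_c^-=24+o(1)$, and (7) for $t=c$ determines the strength of the second pair, which is $36+o(1)$. Now $\Lambda_{k+c}^-=36+o(1)$, and (7) for $t=k+c$ determines the strength of the third pair, which is $54+o(1)$. No choice affects an equation solved earlier. ∎

**Lemma 7.** *For large $k$, after an arbitrarily small change of the strengths, the blocks $I_c$ and $J_c$ can be ordered so that every outer edge of $T$ is stable.*

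*Proof.* There are four kinds of outer edge. For the first three we use the strengths from Lemma 6, and the argument holds for all orders of the $I_c$ and the $J_c$. The sum of $\Omega$ over all pairs of distinct blocks is $O(k)$. Consequently, any two disjoint unions of blocks of mass $\Theta(k)$ have mean overlap $O(1/k)$.

*(a) The edge between $U_t$ and $U_{t+1}$, for $0\le t\le2k$.* Here $(A_1,A_2,A_3,A_4)=(L_t,U_t,U_{t+1},R_{t+1})$. By the definition of $\varphi$,
$$\varphi(L_t,U_t;R_t)=-\lambda_t+\frac{\mu_t\big(s(U_t,R_t)-s(L_t,R_t)\big)}{p_t+\mu_t}=-\lambda_t+\frac{\Lambda_t^++o(1)}{6k^2}.$$
The same calculation at the other end, together with (1), gives
$$\ell=\lambda_{t+1}-\lambda_t+\frac{\Lambda_t^++\Lambda_{t+1}^-+o(1)}{6k^2}. \tag{8}$$

For $1\le t<2k$ we have $\lambda_{t+1}-\lambda_t=-19/(2k^2)$, while $\Lambda_t^++\Lambda_{t+1}^-$ lies between $60-o(1)$ and $90+o(1)$. Since $60/6>19/2$, we obtain $\ell=\Theta(k^{-2})$. For $t\in\{0,2k\}$, Lemma 6 and (8) give $\ell=(\frac12+o(1))/k$. So $\ell>0$ in all cases.

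It remains to check the two NNIs. The sets $U_t$ and $U_{t+1}$ have no overlap, so
$$z=O\Big(\frac1k\Big),\qquad y=\frac{\Lambda_{t+1}^-}{\mu_{t+1}p_t}+\frac{\Lambda_t^+}{\mu_tq_{t+1}}=\Theta\Big(\frac1{\varepsilon k}\Big).$$
Moreover, $\alpha,\beta=\Theta(\varepsilon k)$, $\gamma=\Theta(k^2)$ and
$$\alpha-\beta=(\mu_{t+1}-\mu_t)(q_{t+1}-p_t)=\Theta(\varepsilon).$$
By (2),
$$x-y=\ell-\frac{\beta}{\beta+\gamma}(y-z)=\ell+O(k^{-2}).$$

If $t\in\{0,2k\}$, then $x>y>z$ and (6) applies. Otherwise $x-y=O(k^{-2})$, and we write (3) as
$$\frac{\gamma(\alpha-\beta)}{(\alpha+\gamma)(\beta+\gamma)}(y-z)+\frac{\alpha}{\alpha+\gamma}(x-y)=\Theta(k^{-3})+O(\varepsilon k^{-3})>0 .$$
Expression (4) equals $O(k^{-2})+\Theta(1/(\varepsilon k))$, which is also positive.

*(b) The edge above the cherry $U_t$, for $1\le t\le2k$.* Take $\{A_1,A_2\}=\{U_t^-,U_t^+\}$, $A_3=L_t$ and $A_4=R_t$, with the names chosen so that $y\ge z$. Then $x\ge100\varepsilon$. Since $1/(\varepsilon k)=\varepsilon$, we also have
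$$y+z=2\big(s(U_t,L_t)+s(U_t,R_t)\big)\le2\Big(\frac{36+o(1)}{2\varepsilon k}+\frac{54+o(1)}{3\varepsilon k}\Big)=(72+o(1))\,\varepsilon .$$
Finally, $\alpha=\Theta(k^2)$ exceeds $\beta=\Theta(\varepsilon k)$. So (6) applies.

*(c) The edge between the last $I$-block and $U_0$, and the edge between $U_{2k+1}$ and the first $J$-block.* Number the four sets from left to right. At the first edge,
$$x=\frac{8+o(1)}k,\qquad y,z=\frac{24+o(1)}{2\cdot3k}=\frac{4+o(1)}k .$$
At the second edge,
$$x=\frac{10+o(1)}k,\qquad y,z=\frac{54+o(1)}{3\cdot2k}=\frac{9+o(1)}k .$$
In both cases $x-y$ and $x-z$ are $\Theta(1/k)$, while $y-z=o(1/k)$. Also $\alpha,\beta=\Theta(k)$ and $\gamma=\Theta(k^2)$. Hence (2), (3) and (4) are positive.

*(d) Outer edges between two consecutive $I$-blocks or two consecutive $J$-blocks.* Fix $k$ so large that (a)–(c) hold. These are finitely many strict inequalities, so they survive a small change of the strengths. Make such a change so that the numbers $\Omega(I_c,X\setminus I_c)$ are distinct, and likewise the numbers $\Omega(J_c,X\setminus J_c)$. Order each group of blocks so that these numbers increase towards the middle of $T$.

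At an edge within one group, let $A_2$ and $A_3$ be the two blocks, with $A_3$ nearer the middle, and let $A_1$ be the union of the blocks beyond $A_2$. Blocks in the same group have no overlap with each other. So all their overlap with other blocks is with $A_4$, and
$$x=s(A_3,A_4)>y=s(A_2,A_4)>z=s(A_1,A_4).$$
As $A_2$ and $A_3$ have equal mass, $\alpha=\beta$ and (6) applies. ∎

Passing from masses to taxa gives our second main result.

**Theorem 8.** *For every sufficiently large $n$ there are a generic ultrametric $D$ on $n$ taxa, represented by a tree $T^*$, and a tree $T\neq T^*$ such that*

1. *every edge of $T$ has positive fitted length, and*
2. *$\sigma_D(T)<\sigma_D(T')$ for every NNI neighbor $T'$ of $T$.*

*Proof.* Fix the data given by Lemma 7. Choose a binary tree $T^*$ on the blocks that displays all the weighted sets, and give its remaining interior edges positive weights so small that every outer edge of $T$ stays stable. We have $T\ne T^*$, because $T^*$ displays $I_1\cup U_1^-$ and $T$ does not.

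For large $n$, choose positive integer block sizes with sum $n$ whose proportions approximate those of the masses. Keep the weights fixed. By continuity, the outer edges of $T$ are still stable.

Now apply Lemma 3. Its properties 1 and 2 show that all fitted lengths of $T$ are positive. An NNI at an outer edge increases the score by stability and property 1. An NNI at any other interior edge gives a tree that is not a block tree, and so increases the score by property 3.  ∎

Some versions of minimum evolution replace negative fitted lengths by zero or by their absolute values, or discard trees in which they occur (see [4, 5]). None of these rules changes the score of the tree $T$ in Theorem 8, and none lowers the score of a neighbor. So $T$ is a strict local optimum for all of them.

## 6. Concluding remarks and open problems

The conclusions about scores and fitted lengths in Theorems 5 and 8 are strict linear inequalities in $D$. They therefore hold on a neighborhood of $D$. If estimated distances converge to $D$, then the wrong tree is eventually a local optimum, and in Theorem 8 its fitted lengths converge to positive limits. More data does not remove either effect. The theorems do not say that a particular program will reach these trees. A search started from the neighbor-joining tree, for example, begins at $T^*$ on exact data.

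We mention two open problems. The first is whether SPR search with no bound on the radius is consistent for the OLS score, as it is for the balanced score [1]. Theorem 5 shows that a proof would have to use moves that change linearly many splits.

The second concerns the true edge lengths. Our constructions combine very long edges, which hold the blocks together, with very short edges, which break ties. It would be interesting to know whether either phenomenon occurs when the ratio of the longest to the shortest interior edge is bounded by a small constant.
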